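# Learning Conditional Mean Embeddings Online with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional mean embedding (CME) represents a stochastic kernel as a function with values in a reproducing kernel Hilbert space (RKHS). Online estimates of the CME grow with the data and must be compressed. We determine how much memory they need. Let $\beta$ be the regularity of the CME, and let $p$ and $q$ be the capacity exponents of the input and output kernels. We give a one-pass algorithm that observes $T$ steps of a Markov chain with mixing time $\tau_0$ and keeps $M$ words of memory. Up to logarithmic factors, its last iterate has mean square error
$$(\tau_0/T)^{\frac{\beta-\gamma}{\beta+p}}+M^{-\frac{\beta-\gamma}{p+\beta q}}$$
in the $\gamma$-norm. This holds when $\beta+p\ge1$, and for all $\beta,p$ in the $L_2$-norm after clipping. We prove matching lower bounds on the number of samples and the number of bits. We also show that estimates stored as a dense coefficient matrix over a dictionary need polynomially more memory.

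**Keywords:** Online learning, Conditional mean embedding, Memory complexity, Markovian sampling

## 1. Introduction

The CME turns conditional expectations into inner products in an RKHS (Song et al., 2009; Park and Muandet, 2020). It solves a vector-valued regression problem (Grünewälder et al., 2012), and for a Markov process it encodes the transition dynamics. Its input and output spaces are both infinite-dimensional, so an estimate must be compressed on both sides.

Our starting point is Theorem 7 of Anonymous (2024), which is developed further by Hou et al. (2024). That theorem concerns stochastic gradient descent with step-size $\eta$ and regularization $\lambda$, projected onto a dictionary of samples. It bounds the mean square $\gamma$-norm error of the last iterate by
$$\Theta_1(1-\lambda\eta)^{T-\tau_\eta}+\Theta_2\eta+2\lambda^{\beta-\gamma}\|\mu_\star\|_\beta^2,\qquad \Theta_1\gtrsim1,\quad\Theta_2\gtrsim\lambda^{-\gamma-2}.$$
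The first term is small only if $\lambda\eta T\gtrsim1$, so no tuning takes this bound below order $T^{-(\beta-\gamma)/(\beta+3)}$. The theorem does not bound the size of the compressed estimate. We improve the rate and find the optimal size.

### 1.1. Our Contributions

- Under the same assumptions on the data, we obtain the last-iterate rate $(\tau_0/T)^{(\beta-\gamma)/(\beta+1)}$ up to logarithms, and faster rates under a capacity condition (Theorem 6). The sample exponent is the one known for batch learning from independent data (Li et al., 2022). Uncompressed methods are also studied by Yang and Shi (2025) in the online setting and by Kachaiev et al. (2026) on trajectories.

- Our main contribution is the memory exponent. Error $\varepsilon$ can be reached in one pass with about $\varepsilon^{-(p+\beta q)/(\beta-\gamma)}$ words, and every estimator needs that many bits (Corollary 7 and Theorem 8). Zhang and Simon (2022) prove a result of this type for scalar regression with independent data and a known basis. There, the output term $\beta q$ does not arise.

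- Anonymous (2024), Hou et al. (2024) and the batch Nyström estimator of Meanti et al. (2023) use a coefficient matrix indexed by input and output dictionaries. So does the subsampling version of El Ahmad et al. (2024). We prove that storing this matrix densely is polynomially suboptimal, however the dictionaries are chosen (Proposition 9). Optimal memory therefore requires a change of algorithm. Ours combines a small dense matrix with a random list of raw samples that corrects its bias.

## 2. RKHS Preliminaries

### 2.1. Kernels and Hilbert–Schmidt Operators

Let $\mathbb X,\mathbb Y$ be standard Borel spaces with measurable kernels $\kappa_X,\kappa_Y$, separable RKHSs $\mathcal H_X,\mathcal H_Y$, and feature maps $\phi,\psi$.

**Assumption 1** $\kappa_X(x,x)\le1$ *and* $\kappa_Y(y,y)\le1$ *for all* $x,y$.

Bounded kernels satisfy this after rescaling. We write $(u\otimes v)f=\langle v,f\rangle u$, and $P^\perp=\mathrm{Id}-P$ for an orthogonal projection $P$. For a Hilbert–Schmidt operator $U:\mathcal H_X\to\mathcal H_Y$ and a bounded positive operator $A$ on $\mathcal H_X$, put
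$$\|U\|_A:=\|UA^{1/2}\|_{\rm HS}.$$

### 2.2. Embedding of Probability Distributions

Let $(X,Y)\sim\rho$, with input marginal $\rho_X$. The CME is $\mu_\star(x):=\mathbb E[\psi(Y)\mid X=x]$, and $\|\mu_\star(x)\|\le1$. Define
$$C:=\mathbb E[\phi(X)\otimes\phi(X)],\qquad C_{YY}:=\mathbb E[\psi(Y)\otimes\psi(Y)],\qquad C_{YX}:=\mathbb E[\psi(Y)\otimes\phi(X)].$$
With $C_\lambda:=C+\lambda\,\mathrm{Id}$, the regularized CME operator is $U_\lambda:=C_{YX}C_\lambda^{-1}$.

## 3. Compressed Online Learning of the CME

### 3.1. Unbiased Compression of the Residual

A least squares update moves $U$ along the residual $r=\psi(y)-U\phi(x)$. Let $Q$ project onto the span of an output dictionary. Discarding $Q^\perp r$ creates a bias, so we keep it at random. For a level $s\ge1$, set
$$\vartheta=\min\{1,\|Q^\perp r\|^2/s\},\qquad \xi\sim\mathrm{Bernoulli}(\vartheta),\qquad \tilde r=Qr+\frac{\xi}{\vartheta}Q^\perp r,\tag{1}$$
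with $0/0=0$. Given $r$ and $Q$,
$$\mathbb E\tilde r=r,\qquad \mathbb E\|\tilde r-r\|^2\le s.\tag{2}$$
Compression thus acts as additional observation noise. A sample needs to be recorded only when $\xi=1$.

### 3.2. Online Learning of the CME Operator

The algorithm takes the parameters $\beta,p,\tau_0$ of Section 4.1, a maximal number $n\ge2$ of updates, and an exponent $0<a\le1/(\beta+p)$. Put
$$\delta=n^{-4-2a},\qquad\tau=\lceil\tau_0\log(2/\delta)\rceil.$$
*Epoch* $k\ge0$ consists of the updates $t\le n$ with $2^k\le t<2^{k+1}$. It uses
$$\lambda_k=2^{-ak},\qquad\alpha_k=2^k\lambda_k,\qquad\Lambda_k=2^k\lambda_k^\beta,\qquad s_k=2^k\lambda_k^{\beta+p}.$$
Note that $\Lambda_k\ge s_k\ge1$, and that $\Lambda_k$ grows geometrically because $a\beta<1$.

We maintain an input dictionary $\mathcal D_X$, an output dictionary $\mathcal D_Y$, and a list $\mathcal R$ of records. The operators $P$ and $Q$ project onto the spans of $\phi(\mathcal D_X)$ and $\psi(\mathcal D_Y)$.

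**Algorithm 1.** Start with $U=0$, $S=0$ and empty lists. For $t=1,\dots,n$, let $k$ be the current epoch and read $(x,y)=(X_{t\tau},Y_{t\tau})$. Write $\phi=\phi(x)$, $\psi=\psi(y)$ and $A=\alpha_k\mathrm{Id}+S$. Every random choice below uses fresh randomness.

0. If $t=2^k$ with $k\ge1$, replace $U$ by $U-(\alpha_k-\alpha_{k-1})_+UA^{-1}$.
1. Put $\ell=\langle\phi,A^{-1}\phi\rangle$ and $\omega=\min\{1,\ell\}$. Draw $\zeta\sim\mathrm{Bernoulli}(\omega)$. If $\zeta=1$, append $x$ to $\mathcal D_X$ and add $\omega^{-1}\phi\otimes\phi$ to $S$. Let $A',P'$ be the resulting values of $A,P$.
2. Form $\tilde r$ from $r=\psi-U\phi$ by (1) with $s=s_k$. If $\xi=1$, append $(x,y)$ to $\mathcal R$.
3. Replace $U$ by $U+\tilde r\otimes g$, where $g=(A')^{-1}P'\phi$.
4. Append $y$ to $\mathcal D_Y$ with probability $\|Q^\perp\psi\|^2/\Lambda_k$.
5. Let $W$ be the matrix of $QUP$ in the Gram–Schmidt bases of the two dictionaries. Round its entries independently and without bias to adjacent multiples of $n^{-2}$, and change $U$ accordingly.
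6. If $\|U\|_{\rm HS}>n^{1+a}$, stop and output $0$ from then on.

Let $U_t,A_t$ be the values after update $t$. The estimate is $\mu_t=U_t\phi(\cdot)$. Its clipped version $\bar\mu_t(x)$ is the projection of $\mu_t(x)$ onto the unit ball of $\mathcal H_Y$.

Two facts hold throughout the run. The operator $A$ commutes with $P$ and equals $\alpha_k\mathrm{Id}$ on the range of $P^\perp$. Also, $U=UP$.

A *word* is one data point or one integer of $O(\log n)$ bits. The next lemma, proved in Appendix D, shows that no Gram matrix needs to be stored.

**Lemma 1** *Let $d_X=|\mathcal D_X|$ and $d_Y=|\mathcal D_Y|$. Apart from the clock, the state carried between samples can be stored in $O(\mathsf M_t)$ words up to update $t$, where*
$$\mathsf M_t:=(1+d_X)(1+d_Y)+|\mathcal R|$$
*is evaluated after that update. In exact arithmetic, an update or an evaluation of $\mu_t$ needs $O(\mathsf M_t)$ registers. It takes a number of operations and kernel evaluations polynomial in $\mathsf M_t+\log n$.*

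Several ingredients come from earlier work. Step 1 is online leverage score sampling (Cohen et al., 2016), used for second-order kernel learning by Calandriello et al. (2017) and Jézéquel et al. (2019). Step 4 is a rejection form of randomly pivoted Cholesky (Epperly and Moreno, 2023). Unbiased rounding and sparsification are standard in gradient compression (Alistarh et al., 2017; Wangni et al., 2018). Treating leading directions exactly and sampling the rest is familiar from the entropy of convex hulls (Ball and Pajor, 1990) and from kernel quadrature (Hayakawa et al., 2022). Skipping samples to weaken dependence is analyzed by Nagaraj et al. (2020). What we add is the use of (1) inside the recursion, with a representation in which each record costs $O(1)$ words, and an analysis that balances the records against $W$.

## 4. Convergence Analysis

### 4.1. The Power Spaces and the Assumptions

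Let $\sigma_i\in(0,1]$ be the nonzero eigenvalues of $C$, with orthonormal eigenvectors $\sqrt{\sigma_i}e_i$. The functions $e_i$ are orthonormal in $L_2(\rho_X)$. For $f=\sum_ic_ie_i$ with $c_i\in\mathcal H_Y$, put
$$\|f\|_\gamma^2=\sum_i\sigma_i^{-\gamma}\|c_i\|^2.$$
The functions of this form with finite norm make up the power space $[H_V]^\gamma$ of Li et al. (2022). We use $\|\cdot\|_0$ for the norm on all of $L_2(\rho_X,\mathcal H_Y)$.

**Assumption 2** *The pairs $(X_j,Y_j)_{j\ge0}$ form a Markov chain with transition kernel $\mathsf P$ and stationary law $\rho$. For some $\tau_0\ge1$ and all $j$, $\sup_z\|\mathsf P^j(z,\cdot)-\rho\|_{\rm TV}\le2e^{-j/\tau_0}$.*

**Assumption 3** *(a) $\mu_\star\in[H_V]^\beta$ and $\|\mu_\star\|_\beta\le B$ for some $\beta\in(0,2]$. (b) For some $p,q\in(0,1]$ and all $\lambda>0$,*
$$\operatorname{Tr}(CC_\lambda^{-1})\le c_0\lambda^{-p},\qquad\operatorname{Tr}\big(C_{YY}(C_{YY}+\lambda\,\mathrm{Id})^{-1}\big)\le c_0\lambda^{-q}.$$

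Any uniform mixing bound $\overline Mc^j$ with $c<1$ implies Assumption 2 for a suitable $\tau_0$. Assumption 3(b) always holds with $p=q=c_0=1$. The setting of Anonymous (2024) is therefore included. Constants hidden in $\lesssim$ and $\asymp$ depend only on $a,\beta,\gamma,p,q,B,c_0$.

### 4.2. Bounding the Dictionaries and the Sampling Error

In this subsection we study the *ideal run*, in which the pairs read are independent with law $\rho$ and Step 6 is omitted. Assumptions 1 and 3 are in force, and $V_k:=U_{\lambda_k}$. The proofs are in Appendix B.

**Lemma 2** *At the end of epoch $k$, $\mathbb Ed_X^2\lesssim\lambda_k^{-2p}$ and $\mathbb Ed_Y^2\lesssim\lambda_k^{-2\beta q}$.*

During epoch $k$ we use the Lyapunov function
$$\mathcal L:=\|U-V_k\|_A^2+4\alpha_k\|V_kP^\perp\|_{\rm HS}^2.$$
Its second term pays for the projection onto the input dictionary. Let $\mathcal L_t^-$ be its value just after Step 0 of update $t$, and let $\mathcal L_t$ be its value after the update. Let $z_t=U\phi(x)-\mu_\star(x)$ be the prediction error just after Step 0.

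**Lemma 3** *For $t$ in epoch $k$,*
$$\mathbb E\mathcal L_t+\tfrac14\mathbb E\big[\|z_t\|^2\mathbf 1\{\ell_t\le1\}\big]\le\mathbb E\mathcal L_t^-+B^2\lambda_k^\beta+2s_k\mathbb E\zeta_t+2/n.$$

Summing this drift inequality, and accounting for the changes of epoch, gives the next bound.

**Lemma 4** *For $t$ in epoch $k$,*
$$\mathbb E\|U_t-V_k\|_{A_t}^2\lesssim\Lambda_k,\qquad\sum_{j=2^k}^t\mathbb E\big[\|z_j\|^2\mathbf 1\{\ell_j\le1\}\big]\lesssim\Lambda_k.$$

It remains to compare the random operator $A_t$ with the population covariance.

**Lemma 5** *For $t$ in epoch $k$, there is a random set $\mathbb X_0\subseteq\mathbb X$ with $\mathbb E\rho_X(\mathbb X\setminus\mathbb X_0)\lesssim\lambda_k^\beta$ such that, with probability at least $1-n\delta$,*
$$G:=\int_{\mathbb X_0}\phi\otimes\phi\,d\rho_X\preceq c\,2^{-k}(\log n)A_t.\tag{3}$$
*Here $c$ depends only on $a$. If $a\le1$, then $\mathbb X_0=\mathbb X$.*

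### 4.3. The Final Result

We now return to Algorithm 1 with Markovian data. The following theorem is proved in Appendix B.5.

**Theorem 6** *(Last iterate and memory) Let Assumptions 1–3 hold, with any initial state. For $T\ge\tau$, let $t=\min\{n,\lfloor T/\tau\rfloor\}$ be the number of updates up to time $T$. Then*
$$\mathbb E\mathsf M_t\lesssim t^{a(p+\beta q)},\qquad\mathbb E\|\bar\mu_t-\mu_\star\|_0^2\lesssim t^{-a\beta}\log n.$$
*If also $a\le1$, then for every $\gamma\in[0,1]$ with $\gamma<\beta$,*
$$\mathbb E\|\mu_t-\mu_\star\|_\gamma^2\lesssim t^{-a(\beta-\gamma)}\log n.$$

Given a budget $M$, take $n$ to be a small multiple of $M^{1/(a(p+\beta q))}$. The estimate is $0$ for $T<\tau$, so we obtain a guarantee at all times.

**Corollary 7** *Let $a=1/\max\{1,\beta+p\}$. For all sufficiently large $M$, Algorithm 1 can be run with expected peak memory at most $M$ words so that, for all $T\ge1$ and all $\gamma$ as above,*
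$$\mathbb E\|\mu_t-\mu_\star\|_\gamma^2\lesssim\log M\left[\Big(\frac{\tau_0\log M}{T}\Big)^{a(\beta-\gamma)}+M^{-\frac{\beta-\gamma}{p+\beta q}}\right].\tag{4}$$
*For $\gamma=0$, the same bound holds for $\bar\mu_t$ with $a=1/(\beta+p)$, for all $\beta$ and $p$.*

### 4.4. Optimality

Consider the following kernel on the positive integers and, for $p<1$, the periodic Sobolev kernel on $[0,1)$:
$$\kappa_p(i,i')=\tfrac12+\tfrac12\,2^{(1-1/p)\lfloor\log_2i\rfloor}\mathbf 1\{i=i'\},\tag{5}$$
$$\kappa_p(x,x')=c_p\sum_{j\in\mathbb Z}(1+|j|)^{-1/p}\cos(2\pi j(x-x')).\tag{6}$$
The constant $c_p$ makes the diagonal equal to one. Take $\kappa_X=\kappa_p$ and $\kappa_Y=\kappa_q$ from either family. Let $\mathcal P$ be the class of chains satisfying Assumptions 2 and 3, where $B$ and $c_0$ are sufficiently large constants depending on $\beta,p,q$. Fix $\gamma\in[0,1]$ with $\gamma<\beta$. The next two results are proved in Appendix C.

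**Theorem 8** *Let $T\ge\tau_0$ and $M\ge1$. Suppose that a possibly randomized procedure encodes the trajectory up to time $T$ as a binary string, and then computes $\hat\mu$ from that string. If the expected length of the string is at most $M$ for every chain in $\mathcal P$, then*
$$\sup_{\mathcal P}\mathbb E\|\hat\mu-\mu_\star\|_\gamma^2\gtrsim(\tau_0/T)^{\frac{\beta-\gamma}{\beta+p}}+M^{-\frac{\beta-\gamma}{p+\beta q}}.$$
*For the kernels (5), it suffices to consider chains on integers of size $O(M)$.*

On the latter chains a word has $O(\log M)$ bits, so the upper and lower bounds measure the same resource. The memory exponent in (4) is thus optimal for all $\beta,\gamma,p,q$. The sample exponent is simultaneously optimal if $\beta+p\ge1$, or if $\gamma=0$ and the estimate is clipped.

In these cases, put $N=T/\tau_0$. Up to logarithms, the minimax error takes memory
$$N^{(p+\beta q)/(p+\beta)}.$$
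A polynomial saving over storing $N$ samples is possible exactly when $q<1$, whatever the value of $p$.

**Proposition 9** *Use the kernels (5). Put $\chi=\min\{p,\beta q/(1-q)\}$, with $\chi=p$ if $q=1$. For every sufficiently small $\varepsilon$, there is a chain in $\mathcal P$ with the following property. If a random estimate*
$$\hat\mu=\sum_{i\le m_Y}\sum_{j\le m_X}W_{ij}\,\psi(y_i)\,\kappa_X(x_j,\cdot)$$
*satisfies $\mathbb E\|\hat\mu-\mu_\star\|_\gamma^2\le\varepsilon$, then with probability at least $1/2$,*
$$m_X\gtrsim\varepsilon^{-\frac p{\beta-\gamma}}\quad\text{and}\quad m_Y\gtrsim\varepsilon^{-\frac{q(\beta+\chi)}{\beta-\gamma}}.$$

A dense coefficient matrix therefore exceeds the optimal memory by a factor $\varepsilon^{-q\chi/(\beta-\gamma)}$, up to logarithms. For example, let $\beta=1$, $\gamma=0$ and $p=q=1/2$. Algorithm 1 reaches the minimax error $N^{-2/3}$ with about $N^{2/3}$ words. A dense rectangular matrix needs order $N^{5/6}$ entries. A square one, as in Anonymous (2024), needs order $N$.

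## 5. Application to Learning Dynamical Systems

Let $(X_j)$ be a uniformly ergodic chain, set $Y_j=X_{j+1}$, and use one kernel with RKHS $\mathcal H$ on both sides. The pair chain satisfies Assumption 2. Also $C_{YY}=C$, so we may take $q=p$.

The Koopman operator acts on $f\in\mathcal H$ by $\mathcal Kf(x)=\langle f,\mu_\star(x)\rangle$. Applying Cauchy–Schwarz to each coefficient gives
$$\sup_{\|f\|_{\mathcal H}\le1}\|U_t^*f-\mathcal Kf\|_\gamma\le\|\mu_t-\mu_\star\|_\gamma.$$
Suppose that Assumption 3 holds with $\beta+p\ge1$. By Theorem 6, one trajectory then yields mean square error $N^{-(\beta-\gamma)/(\beta+p)}$ with $N^{p(1+\beta)/(p+\beta)}$ words, up to logarithms. The space $\mathcal H$ need not be invariant under $\mathcal K$. Our lower bounds concern general pair chains, and we do not claim them for this subclass.

## 6. Conclusions

We determined, up to logarithms, the memory needed to learn a CME, and attained it with the last iterate of a one-pass algorithm on Markovian data. For $\gamma>0$ and $\beta+p<1$, our memory exponent is optimal, but our upper and lower bounds on the sample size do not match. The guarantees are in expectation, and the tuning uses $\beta$, $p$ and $\tau_0$. The bit count concerns the state carried between samples. We have not optimized the time per update or analyzed the working precision within an update.

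## Appendix A. Estimates in the Power Spaces

The following bounds are standard. We include the proof for completeness.

**Lemma 10** *Let $0<\lambda'\le\lambda$, and let $\gamma\in[0,1]$ with $\gamma<\beta$.*

(a) $\|U_\lambda\phi(\cdot)-\mu_\star\|_\gamma^2\le B^2\lambda^{\beta-\gamma}$.

(b) $\lambda\|U_\lambda\|_{\rm HS}^2\le1$. *If $\beta\le1$, then also* $\lambda\|U_\lambda\|_{\rm HS}^2\le B^2\lambda^\beta$.

(c) $\lambda^2\|U_\lambda\|_{C_\lambda^{-1}}^2\le B^2\lambda^\beta$.

(d) $\|U_\lambda-U_{\lambda'}\|_{C_\lambda}^2\le(\lambda/\lambda')^2B^2(\lambda')^\beta$.

(e) $\|U\phi(\cdot)\|_\gamma^2\le\min\{\|U\|_{\rm HS}^2,\ \lambda^{-\gamma}\|U\|_{C_\lambda}^2\}$ *for every Hilbert–Schmidt $U$.*

**Proof** Write $\mu_\star=\sum_ic_ie_i$. Then $\sum_i\|c_i\|^2\le1$, $\sum_i\sigma_i^{-\beta}\|c_i\|^2\le B^2$, and
$$U_\lambda=\sum_i\frac{\sqrt{\sigma_i}}{\sigma_i+\lambda}\,c_i\otimes\sqrt{\sigma_i}e_i.$$
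The left sides of (a), (b) and (c) are sums of $\|c_i\|^2$ with the respective weights
$$\frac{\lambda^2\sigma_i^{-\gamma}}{(\sigma_i+\lambda)^2},\qquad\frac{\lambda\sigma_i}{(\sigma_i+\lambda)^2},\qquad\frac{\lambda^2\sigma_i}{(\sigma_i+\lambda)^3}.$$
Each claim follows from $\sigma^u\lambda^v\le(\sigma+\lambda)^{u+v}$ for $u,v\ge0$.

For (d), use $U_{\lambda'}-U_\lambda=(\lambda-\lambda')U_{\lambda'}C_\lambda^{-1}$, then $C_\lambda^{-1}\preceq C_{\lambda'}^{-1}$, and then (c). For (e), note that $\|U\phi(\cdot)\|_\gamma^2=\sum_i\sigma_i^{1-\gamma}\|U\sqrt{\sigma_i}e_i\|^2$ and $\sigma_i^{1-\gamma}\le\min\{1,\lambda^{-\gamma}(\sigma_i+\lambda)\}$. ∎

## Appendix B. Proofs of the Upper Bounds

Sections B.1–B.4 concern the ideal run. For $\phi\ne0$, the Sherman–Morrison formula gives
$$(A')^{-1}=A^{-1}-\frac{\zeta}{\omega+\ell}\,A^{-1}\phi\otimes A^{-1}\phi.\tag{7}$$
When $0<\ell\le1$, the coefficient $\zeta/(\omega+\ell)$ has mean $1/2$. Suppose that a set $\mathbb X_0$ is determined by the past and that $\ell\le1$ on it. With $G=\int_{\mathbb X_0}\phi\otimes\phi\,d\rho_X$, it follows that
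$$\mathbb E[(A')^{-1}\mid\text{past}]\preceq A^{-1}-\tfrac12A^{-1}GA^{-1}.\tag{8}$$

### B.1. Proof of Lemma 2

We use a determinant potential, as in Cohen et al. (2016). See also Divan and Gilles (2026).

Consider at most $m$ steps of the following scheme. At each step a fresh vector $v$ arrives, with $\mathbb E[v\otimes v]=\Sigma$ of finite trace. Given the current operator $H\succeq\alpha\,\mathrm{Id}$, the vector is accepted with some probability $\omega\le\langle v,H^{-1}v\rangle$. On acceptance, $\omega^{-1}v\otimes v$ is added to $H$. Let $d$ be the number of acceptances, and let $D$ be the total increment of $H$. Then $\mathbb ED\preceq m\Sigma$.

Let $H_0$ be the initial operator. Each acceptance multiplies the Fredholm determinant of $H_0^{-1/2}HH_0^{-1/2}$ by $1+\langle v,H^{-1}v\rangle/\omega\ge2$. Hence
$$2^d\le\det(\mathrm{Id}+D^{1/2}H_0^{-1}D^{1/2})\le\det(\mathrm{Id}+D/\alpha).$$
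The log-determinant is concave and monotone, so
$$\mathbb Ed\le\Gamma:=\log_2\det(\mathrm{Id}+m\Sigma/\alpha).$$
The same bound holds for the remaining acceptances, conditionally on the history at any intermediate time. Expanding $d^2$ over pairs of steps therefore gives $\mathbb Ed^2\le\Gamma+2\Gamma^2$. Moreover,
$$\log\det(\mathrm{Id}+\Sigma/\lambda)=\int_\lambda^\infty\operatorname{Tr}\big(\Sigma(\Sigma+u\,\mathrm{Id})^{-1}\big)\frac{du}u.\tag{9}$$

During epoch $k$, Step 1 is such a scheme with $H=A$, $\alpha=\alpha_k$ and $m=2^k$. By (9) and Assumption 3(b), $\Gamma\lesssim\lambda_k^{-p}$.

For Step 4, introduce an auxiliary operator $H$ that starts the epoch at $\Lambda_k\mathrm{Id}$ and is updated as in the scheme. It commutes with $Q$ and equals $\Lambda_k\mathrm{Id}$ on the range of $Q^\perp$. Thus $\|Q^\perp\psi\|^2/\Lambda_k\le\langle\psi,H^{-1}\psi\rangle$, as the scheme requires. Since $\Lambda_k/2^k=\lambda_k^\beta$, we get $\Gamma\lesssim\lambda_k^{-\beta q}$.

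Both bounds grow geometrically in $k$. Minkowski's inequality over the epochs completes the proof. ∎

### B.2. Proof of Lemma 3

Condition on the past and on $x$. Let $U,A,P$ be the values after Step 0, and let $U'$ be the value after Step 3. Write $V=V_k$, $z=z_t$ and $w=\mu_\star(x)-V\phi$, so that $(U-V)\phi=z+w$. Since $UP'=U$,
$$(U-V)P'\phi=z+w+(1-\zeta)VP^\perp\phi.$$
Since $A'$ commutes with $P'$, we have $\langle g,A'g\rangle\le\langle\phi,(A')^{-1}\phi\rangle$. Expanding the square gives
$$\begin{aligned}\|U'-V\|_{A'}^2\le{}&\|U-V\|_A^2+\frac\zeta\omega\|z+w\|^2+2\big\langle\tilde r,\ z+w+(1-\zeta)VP^\perp\phi\big\rangle\\&+\|\tilde r\|^2\langle\phi,(A')^{-1}\phi\rangle.\end{aligned}$$
Under our conditioning, $\tilde r$ is independent of $\zeta$. By (2), it has mean $-z$ and second moment at most $\|z\|^2+1+s_k\le\|z\|^2+2s_k$. Also, $\zeta/\omega$ has mean one unless $\phi=0$, in which case $z+w=0$. Let $\bar\ell$ be the conditional mean of $\langle\phi,(A')^{-1}\phi\rangle$. We obtain
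$$\mathbb E\|U'-V\|_{A'}^2\le\|U-V\|_A^2+\|w\|^2-(1-\bar\ell)\|z\|^2-2(1-\omega)\langle z,VP^\perp\phi\rangle+2s_k\bar\ell.\tag{10}$$

*Case $\ell>1$.* Here $\omega=1$, and (7) gives $\bar\ell=\ell/(1+\ell)\le1$. The second term of $\mathcal L$ cannot increase. So $\mathcal L$ increases in mean by at most $\|w\|^2+2s_k\omega$.

*Case $\ell\le1$.* Here $\omega=\ell$, and (7) gives $\bar\ell=\ell-\ell^2/2\le\min\{1/2,\omega\}$. The cross term in (10) is at most $\frac14\|z\|^2+4\|VP^\perp\phi\|^2$. If $P^\perp\phi\ne0$, an acceptance lowers $\|VP^\perp\|_{\rm HS}^2$ by $\|VP^\perp\phi\|^2/\|P^\perp\phi\|^2$. Acceptance has probability $\ell\ge\|P^\perp\phi\|^2/\alpha_k$. The second term of $\mathcal L$ therefore falls in mean by at least $4\|VP^\perp\phi\|^2$. In total, $\mathcal L$ increases in mean by at most $\|w\|^2-\frac14\|z\|^2+2s_k\omega$.

Now average over $x$ and the past, using $\mathbb E\|w\|^2\le B^2\lambda_k^\beta$ from Lemma 10(a).

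Finally, Step 5 adds conditionally independent centered errors of variance at most $n^{-4}$ to the entries of $W$. We have $d_X,d_Y,\alpha_k\le n$ and $\mathbb E\operatorname{Tr}S\le n$. So rounding raises $\mathbb E\mathcal L$ by at most
$$n^{-4}\,\mathbb E[d_Y\operatorname{Tr}(P'A')]\le n^{-3}(n^2+n)\le2/n.\qquad∎$$

### B.3. Proof of Lemma 4

Let $A$ be the operator at the start of epoch $k$, and set $J_k=\alpha_k^2\,\mathbb E\|V_k\|_{A^{-1}}^2$.

*(Step 1) We show that $J_k\lesssim\Lambda_k$.* If $\beta\le1$ or $k=0$, this follows from $A\succeq\alpha_k\mathrm{Id}$ and Lemma 10(b).

Otherwise $a<1$, so the $\alpha_j$ increase from $\alpha_0=1$, and $\ell\le1$ always. During epoch $k-1$, let $F$ and $F'$ be the means of the inverse of the current operator before and after an update. They are invertible by the operator Jensen inequality. Apply (8) with $G=C$. For a bounded random self-adjoint $R$ with mean $F$, we have $\mathbb E[RCR]\succeq FCF$. Therefore
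$$F'\preceq F-\tfrac12FCF\preceq(F^{-1}+\tfrac12C)^{-1},$$
where the last step applies $1-u\le(1+u)^{-1}$ to $\frac12F^{1/2}CF^{1/2}$. Iterating over the $2^{k-1}$ updates of that epoch gives
$$\mathbb EA^{-1}\preceq(\alpha_{k-1}\mathrm{Id}+2^{k-2}C)^{-1}\preceq2^{2-k}C_{\lambda_k}^{-1}.$$
Lemma 10(c) now yields $J_k\le4B^2\Lambda_k$.

*(Step 2) We sum within an epoch.* Let $u_k^2=\mathbb E\|U-V_k\|_A^2$ just after Step 0 of update $2^k$. Since $P^\perp\preceq\alpha_kA^{-1}$, we have $\mathbb E\mathcal L^-_{2^k}\le u_k^2+4J_k$. By Lemma 2, the sum of $s_k\mathbb E\zeta_j$ over the epoch is $O(s_k\lambda_k^{-p})=O(\Lambda_k)$. Lemma 3 therefore gives, for $t$ in epoch $k$,
$$\mathbb E\mathcal L_t+\tfrac14\sum_{j=2^k}^t\mathbb E\big[\|z_j\|^2\mathbf 1\{\ell_j\le1\}\big]\le u_k^2+O(\Lambda_k).\tag{11}$$

*(Step 3) We pass between epochs.* Let $U^-,A^-$ be the values at the end of epoch $k-1$, and let $U$ be the result of Step 0. If $\alpha_k>\alpha_{k-1}$, then
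$$U-V_k=(U^--V_k)A^-A^{-1}-(\alpha_k-\alpha_{k-1})V_kA^{-1},\qquad A^-A^{-1}A^-\preceq A^-.$$
Otherwise $U=U^-$ and $A\preceq A^-$. In both cases,
$$\|U-V_k\|_A\le\|U^--V_{k-1}\|_{A^-}+\|V_k-V_{k-1}\|_{A^-}+\alpha_k\|V_k\|_{A^{-1}}.$$
We have $\mathbb EA^-=\alpha_{k-1}\mathrm{Id}+(2^k-1)C\preceq2^kC_{\lambda_{k-1}}$. By Lemma 10(d), the middle term has second moment $O(\Lambda_k)$. Minkowski's inequality, (11) and the bound on $J_k$ give
$$u_k\le u_{k-1}+O(\sqrt{\Lambda_k}).$$
Since $u_0\le1$ and $\Lambda_k$ grows geometrically, $u_k^2\lesssim\Lambda_k$. Substituting this into (11) proves both claims. ∎

### B.4. Proof of Lemma 5

We track traces of powers. A related device for randomly pivoted Cholesky appears in Epperly (2026). We use the inequality of Lieb and Thirring (1976): for positive operators $D$ and $H$, with $D$ bounded and $H$ of finite trace, and for integers $j\ge1$,
$$\operatorname{Tr}(D^{1/2}HD^{1/2})^j\le\operatorname{Tr}(D^jH^j).$$

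For $k\le1$, take $\mathbb X_0=\mathbb X$. Then (3) follows from $C\preceq\mathrm{Id}$. For $k\ge2$, let $m=2^{k-1}+2^{k-2}-1$ be the midpoint of epoch $k-1$, and define
$$\mathbb X_0=\{x:\langle\phi(x),A_m^{-1}\phi(x)\rangle\le1\}.$$
If $a\le1$, then $A_m\succeq\mathrm{Id}$, so $\mathbb X_0=\mathbb X$.

The operator $A$ increases within an epoch. Hence each update in the first half of epoch $k-1$ has conditional acceptance probability at least $\rho_X(\mathbb X\setminus\mathbb X_0)$, on every sample path. Lemma 2 gives
$$\mathbb E\rho_X(\mathbb X\setminus\mathbb X_0)\lesssim2^{-k}\lambda_k^{-p}\le\lambda_k^\beta.$$

For $m\le i<2^k$, put $H_i=A_i^{-1/2}GA_i^{-1/2}$. The definition of $\mathbb X_0$ gives $\operatorname{Tr}H_m\le1$. For $i+1<2^k$, put $D=A_i^{1/2}A_{i+1}^{-1}A_i^{1/2}$, so that $0\preceq D\preceq\mathrm{Id}$. Both $H_{i+1}$ and $D^{1/2}H_iD^{1/2}$ have the same nonzero eigenvalues as $G^{1/2}A_{i+1}^{-1}G^{1/2}$. Thus
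$$\operatorname{Tr}H_{i+1}^j\le\operatorname{Tr}(D^jH_i^j)\le\operatorname{Tr}(DH_i^j).$$
By (8), $\mathbb E[D\mid\text{past}]\preceq\mathrm{Id}-H_i/2$. So $f_j(i):=\mathbb E\operatorname{Tr}H_i^j$ satisfies
$$f_j(i+1)\le f_j(i)-\tfrac12f_{j+1}(i).$$
In particular, each $f_j$ is nonincreasing. Summing over $h$ steps gives $f_{j+1}(i+h)\le(2/h)f_j(i)$.

Let $\nu=\lceil\log_2(1/\delta)\rceil$ and $h=\lfloor2^{k-2}/\nu\rfloor$. If $h=0$, then $G\preceq A_m\preceq4\nu2^{-k}A_m$. If $h\ge1$, then $f_{\nu+1}(m+\nu h)\le(2/h)^\nu$, and Markov's inequality gives
$$\mathbb P\big(\|H_{m+\nu h}\|_{\rm op}>4/h\big)\le2^{-\nu}h/4\le n\delta.$$
In this case $h\ge2^{k-3}/\nu$. So in both cases, $G\preceq32\nu2^{-k}A_{2^k-1}$ with probability at least $1-n\delta$. Finally, $A_{2^k-1}\preceq2^aA_t$ and $\nu\lesssim\log n$. ∎

### B.5. Proof of Theorem 6

Let $t$ lie in epoch $k$, so that $\lambda_k\asymp t^{-a}$.

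*(Step 1) Memory in the ideal run.* Lemma 2 and Cauchy–Schwarz give $\mathbb E[(1+d_X)(1+d_Y)]\lesssim\lambda_k^{-p-\beta q}$.

For the records, write $r=(\psi-\mu_\star(x))-z$, where the first term is conditionally centered. In epoch $j$, this gives
$$\mathbb E\xi\le\mathbb P(\ell>1)+s_j^{-1}\Big(\mathbb E\big[\|z\|^2\mathbf 1\{\ell\le1\}\big]+\mathbb E\|Q^\perp\psi\|^2\Big).$$
Sum over the epoch. The first term contributes at most $\mathbb Ed_X$, since $\ell>1$ forces an acceptance. The terms involving $z$ sum to $O(\Lambda_j)$ by Lemma 4. The terms $\mathbb E\|Q^\perp\psi\|^2$ sum to at most $\Lambda_j\mathbb Ed_Y$, by the acceptance rule for $\mathcal D_Y$. Since $\Lambda_j/s_j=\lambda_j^{-p}$, epoch $j$ creates $O(\lambda_j^{-p-\beta q})$ records in expectation. Summing over $j\le k$ gives $\mathbb E\mathsf M_t\lesssim\lambda_k^{-p-\beta q}$.

*(Step 2) Error in the ideal run.* Let $\Omega_0$ be the event (3). Clipping does not increase the distance to $\mu_\star(x)$, and it keeps that distance at most $2$. Hence
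$$\|\bar\mu_t-\mu_\star\|_0^2\le4\rho_X(\mathbb X\setminus\mathbb X_0)+2\|U_t-V_k\|_G^2+2B^2\lambda_k^\beta.$$
By Lemmas 4 and 5, its expectation on $\Omega_0$ is $O(\lambda_k^\beta\log n)$.

If $a\le1$, then $G=C$. Also $\lambda_k\mathrm{Id}\preceq2^{-k}A_t$. On $\Omega_0$, Lemma 10(a,e) therefore gives
$$\|\mu_t-\mu_\star\|_\gamma^2\lesssim\lambda_k^{-\gamma}2^{-k}(\log n)\|U_t-V_k\|_{A_t}^2+\lambda_k^{\beta-\gamma}.$$
By Lemma 4, the right side has expectation $O(\lambda_k^{\beta-\gamma}\log n)$.

*(Step 3) The stopping rule.* For update $i$ in epoch $j$ of the ideal run, Lemmas 4 and 10(b) give
$$\mathbb E\|U_i\|_{\rm HS}^2\lesssim\lambda_j^{-1}+\Lambda_j/\alpha_j\lesssim n^a.$$
With independent data, the algorithm agrees with the ideal run until it stops. It stops with probability $O(n\cdot n^a/n^{2+2a})=O(1/n)$, and its loss is then $O(1)$.

On every sample path, the stopping rule and Lemma 10(e) bound the loss by $O(n^{2+2a})$. The complement of $\Omega_0$ thus contributes $O(n\delta\,n^{2+2a})=O(1/n)$. Stopping does not increase memory.

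*(Step 4) Markovian data.* Given the pairs read earlier, each pair read has a law within $\delta$ of $\rho$ in total variation. By successive maximal couplings, the $n$ pairs coincide with independent draws from $\rho$ except with probability $n\delta$. Use the same internal randomness in both runs. The expected loss then changes by $O(1/n)$. Since $\mathsf M_t\lesssim n^2$ always, the expected memory changes by $O(1)$.

Finally, $1/n\le2^{-k}\le\lambda_k^\beta\le\lambda_k^{\beta-\gamma}$, so all $O(1/n)$ terms are absorbed. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 8

*(Step 1) Localized functions.* For either kernel $\kappa_p$ and every power of two $I$, we construct a marginal $\varrho_I$ that satisfies the capacity bound and has $\|1\|_\beta\lesssim1$. We also construct mean-zero functions $u_1,\dots,u_I$ with
$$\sum_i|u_i|\le1,\qquad\Big\|\sum_ib_iu_i\Big\|_\eta^2\asymp I^{\eta/p-1}\sum_ib_i^2\quad(-1\le\eta\le2).\tag{12}$$
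For negative $\eta$ the norm is defined by the same series as before. In particular, $\|u\|_{-1}=\|\int u\,\phi\,d\varrho_I\|_{\mathcal H_X}$.

For (5), let $\varrho_I$ be uniform on $\{2I,\dots,4I-1\}$. The constant function is an eigenfunction with eigenvalue at least $1/2$. Every mean-zero function has eigenvalue $\frac12(2I)^{-1/p}$. Hence
$$\operatorname{Tr}(CC_\lambda^{-1})\le\min\{1,\lambda^{-1}\}+\min\{2I,(2I)^{1-1/p}/\lambda\}\le2\lambda^{-p}.$$
Split the support into $I$ pairs. Let $u_i$ take the values $1$ and $-1$ on the $i$th pair and vanish elsewhere. Then (12) holds.

For (6), let $\varrho_I$ be uniform on $[0,1)$. The eigenvalues $c_p(1+|j|)^{-1/p}$ satisfy the capacity bound, and the constant function has eigenvalue $c_p$. With the Fejér kernel $\mathsf F(x)=\sum_{|j|<I}(1-|j|/I)\cos(2\pi jx)\ge0$, put
$$u_i(x)=I^{-1}\cos(4\pi Ix)\,\mathsf F(x-i/I).$$
The translates $\mathsf F(\cdot-i/I)$ sum to $I$, which gives the first part of (12). All frequencies of $u_i$ satisfy $I<|j|<3I$. If $\hat b$ is the discrete Fourier transform of $b$, Parseval's identity gives
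$$\Big\|\sum_ib_iu_i\Big\|_0^2=\frac1{2I^2}\sum_{j=0}^{I-1}\big[(1-j/I)^2+(j/I)^2\big]|\hat b_j|^2\asymp I^{-1}\sum_ib_i^2.$$
This proves the second part.

*(Step 2) A family of chains.* Construct $\varrho'_L$ and $v_1,\dots,v_L$ in the same way for $\kappa_q$. For $0<\Delta\le1$ and $\theta\in\{\pm1\}^{I\times L}$, let
$$d\rho_\theta=\Big(1+\Delta\sum_{i,j}\theta_{ij}u_i(x)v_j(y)\Big)\,d\varrho_I(x)\,d\varrho'_L(y).$$
This is a probability law with marginals $\varrho_I$ and $\varrho'_L$. Its CME is
$$\mu_\theta(x)=\int\psi\,d\varrho'_L+\Delta\sum_{i,j}\theta_{ij}u_i(x)\int v_j\psi\,d\varrho'_L.$$
The Gram matrix of the summands is a Kronecker product. Applying (12) on both sides gives
$$\|\mu_\theta\|_\beta^2\lesssim1+\Delta^2I^{\beta/p}L^{-1/q},\qquad\|\mu_\theta-\mu_{\theta'}\|_\gamma^2\asymp\Delta^2I^{\gamma/p}L^{-1/q}\,\frac{\sum_{i,j}(\theta_{ij}-\theta'_{ij})^2}{IL}.$$
We will always choose $\Delta^2L^{-1/q}\asymp I^{-\beta/p}$, so that Assumption 3 holds.

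For $IL\ge8$, the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{IL/8}$ sign matrices, any two of which differ in at least $IL/8$ entries. Their CMEs are more than $2R$ apart in the $\gamma$-norm, where
$$R^2\asymp I^{-(\beta-\gamma)/p}.$$
Draw $\theta$ uniformly from this set. Start the chain from $\rho_\theta$. At each step, redraw the state from $\rho_\theta$ with probability $1/\tau_0$, and otherwise keep it. This chain satisfies Assumption 2.

*(Step 3) Memory.* Take $\Delta=1$, and let $L$ be the least power of two with $L\ge I^{\beta q/p}$. Let $I$ be the least power of two with $IL\ge8(4M+3)$. Then $I\asymp M^{p/(p+\beta q)}$.

The string is longer than $4M$ with probability at most $1/4$. There are fewer than $2^{4M+1}$ strings of length at most $4M$. Once the randomness of the procedure is fixed, each of them decodes to a function within $R$ of at most one $\mu_\theta$. The probability that $\theta$ is covered in this way is at most $2^{4M+1-IL/8}\le1/4$. So the error exceeds $R$ with probability at least $1/2$. This gives the term $M^{-(\beta-\gamma)/(p+\beta q)}$.

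*(Step 4) Samples.* This step is the standard Fano argument. Take $L=1$ and $\Delta^2=I^{-\beta/p}$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $\mathrm{KL}(\rho_\theta\,\|\,\varrho_I\otimes\varrho'_1)\le\Delta^2$.

The redraw times are independent of $\theta$, and the expected number of draws is $1+T/\tau_0$. So the mutual information $\mathcal I$ between $\theta$ and the trajectory is at most $(1+T/\tau_0)I^{-\beta/p}$. Let $I\ge32$ be the least power of two for which this is at most $I/100$. Then $I\asymp(T/\tau_0)^{p/(\beta+p)}$. By Fano's inequality, every test for $\theta$ errs with probability at least
$$1-\frac{\mathcal I+\log2}{(I/8)\log2}\ge\frac12.$$
Applying this to the test that selects the $\mu_\theta$ nearest to $\hat\mu$ gives the term $(\tau_0/T)^{(\beta-\gamma)/(\beta+p)}$.

The larger of the two terms is at least half their sum. The construction that yields the larger term has $I,L\lesssim M$, which proves the last assertion. ∎

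### C.2. Proof of Proposition 9

Let $I$ be a large power of two. Let $b\ge2$ be the largest power of two with $b\le I^{\chi/p}$. Let $L$ be the least power of two with $L\ge(bI^{\beta/p})^q$. The definition of $\chi$ gives $b\le\min\{I,L\}$, and $L\asymp I^{q(\beta+\chi)/p}$.

Split the supports of $\varrho_I$ and $\varrho'_L$ into $b$ equal groups each. Draw $X\sim\varrho_I$, and draw $Y$ uniformly from the output group with the same index as the group of $X$. The marginals are $\varrho_I$ and $\varrho'_L$. Take independent samples from this law.

The output features can be realized as $\psi(y)=\mathbf e_0/\sqrt2+\sqrt{d_y}\,\mathbf e_y$ with orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$. On the support, $d_y=d:=\frac12(2L)^{1-1/q}$. Thus
$$\mu_\star(x)=\frac{\mathbf e_0}{\sqrt2}+\frac{b\sqrt d}{2L}\sum_{y\text{ in the group of }x}\mathbf e_y.$$
The second term has squared norm $v:=db/(2L)\asymp I^{-\beta/p}$. The eigenvalues found in C.1 give $\|\mu_\star\|_\beta^2\lesssim1+I^{\beta/p}v\lesssim1$, so the chain lies in $\mathcal P$. For $f=\hat\mu-\mu_\star$, they also give
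$$\|f\|_\gamma^2\ge I^{\gamma/p}\operatorname{Var}f,\qquad\operatorname{Var}f:=\tfrac12\iint\|f(x)-f(x')\|^2\,d\varrho_I(x)\,d\varrho_I(x').$$

Suppose that $m_Y\le L$. Then $\hat\mu$ has no $\mathbf e_y$ component for at least $L$ support points $y$. Each of these coordinates of $f$ has variance
$$d\Big(\frac b{2L}\Big)^2\frac1b\Big(1-\frac1b\Big)\ge\frac v{4L}.$$
Hence $\operatorname{Var}f\ge v/4$.

Suppose instead that $m_X\le I/2$. Then $\hat\mu$ is constant off its input dictionary, and so on a set of mass at least $3/4$. Two independent inputs fall in this set and in different groups with probability at least $3/16$. On that event $\|f(x)-f(x')\|^2=2v$. Hence $\operatorname{Var}f\ge3v/16$.

In either case, $\|f\|_\gamma^2\ge cI^{-(\beta-\gamma)/p}$ for a constant $c>0$. Choose $I$ to be the largest power of two for which this lower bound is at least $2\varepsilon$. Then $I\asymp\varepsilon^{-p/(\beta-\gamma)}$. By Markov's inequality, both $m_X>I/2$ and $m_Y>L$ hold with probability at least $1/2$. ∎

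## Appendix D. Implementation and Proof of Lemma 1

Define an auxiliary operator $Z$, initially $0$. At Step 0, multiply it on the right by the same factor as $U$. Whenever a record is made, replace it by
$$Z'=Z+\vartheta^{-1}(\psi-Z\phi)\otimes g.\tag{13}$$
We claim that $Q^\perp U=Q^\perp Z$ after every update.

Step 0 preserves this identity. Given the identity, $Q^\perp\tilde r=(\xi/\vartheta)Q^\perp(\psi-Z\phi)$, so Step 3 and (13) preserve it. Step 4 only shrinks the range of $Q^\perp$, and Step 5 changes only $QU$. This proves the claim, and hence
$$U=QUP+Q^\perp Z.\tag{14}$$

We store $W$ and the three lists, with a time stamp for each item. Unless the algorithm has stopped, the entries of $W$ are multiples of $n^{-2}$ of magnitude at most $n^{1+a}$. Each therefore has $O(\log n)$ bits.

The weight $\omega$ of an input point is determined by that point, its time stamp and the earlier input points. The weight of a record is
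$$\vartheta=\min\{1,\|Q^\perp(\psi-Z\phi)\|^2/s_k\}.$$
By induction on time, the stamped lists determine all these weights, the vectors $g$ of the records, and $Z$. By (14), the stored data determine the whole state.

For computation, first recompute the $O(\mathsf M_t)$ weights in chronological order. Represent each vector by its coefficients on the features of the stored points and the current point. Applying a present or past value of $P$ or $Q$ amounts to solving a consistent positive semidefinite system in a Gram matrix. By the Woodbury identity, the same is true of $A^{-1}$, with a positive diagonal added to the Gram matrix. In exact arithmetic, conjugate gradients solves such a system in at most as many iterations as it has unknowns. It needs $O(\mathsf M_t)$ registers when Gram entries are recomputed on demand. The Gram–Schmidt vectors can be generated one at a time from these projections.

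To apply $Z$ to a vector $f$, traverse the records backwards using
$$Z'f=Z(f-c\phi)+c\psi,\qquad c=\langle g,f\rangle/\vartheta,$$
and apply the factor from Step 0 at each epoch boundary. This keeps one input vector and one output vector, and it uses $O(\mathsf M_t+\log n)$ linear solves.

Formula (14) then evaluates $U$. The new entries of $W$ and the norm $\|U\|_{\rm HS}$ are obtained by applying the updated operator to the input basis vectors one at a time. All of this takes polynomially many operations and $O(\mathsf M_t)$ registers. ∎
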